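\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}{\noindent\textit{Proof.}}{\hspace*{\fill}$\Box$\medskip}

\newcommand{\OPRA}{\mathcal{OPRA}}
\newcommand{\rel}[2]{\angle_{#1}^{#2}}
\newcommand{\same}[1]{\angle{#1}}
\newcommand{\arr}[1]{\xrightarrow{\,#1\,}}
\newcommand{\turn}{\mathit{turn}}
\newcommand{\sign}{\mathit{sign}}
\newcommand{\tri}{\mathit{triangle}}
\newcommand{\opra}{\mathit{opra}}
\newcommand{\false}{\mathit{false}}
\newcommand{\p}{\mathbf{p}}

\begin{document}

\title{Composing Relative Directions by Adding Sectors:\\
A Short Correctness Proof for $\OPRA_m$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Oriented Point Algebra $\OPRA_m$ describes relative direction in the
plane at a granularity $m$. Mossakowski and Moratz gave an algorithm for its
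weak composition table and proved it correct. We give a shorter,
self-contained proof, valid for every $m\geq 1$ and including collinear and
coinciding positions. A formula for the sum of two sectors eliminates the
orientations from the constraints, and the rules of the algorithm can then be
read off. As an application, we exhibit for each $m$ a finite set of oriented
points in which all entries of the table are realized.
\end{abstract}

\noindent{\bf Keywords:}\\
Qualitative Spatial Reasoning, Oriented Points, Weak Composition

\section{Introduction}

A \emph{qualitative} description of space replaces measurements by finitely
many distinctions \cite{Galton}. Constraint-based reasoning with such
descriptions relies on a composition table, which lists the relations that
three objects can bear to each other at the same time \cite{RenzNebel}.

For relative direction, Moratz \cite{Moratz} introduced the Oriented Point
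Algebra $\OPRA_m$, in which the circle of directions is divided into $4m$
sectors. As reported in \cite{MM}, the first algorithm for its composition
table had errors, and the correct algorithm of Frommberger et al.\
\cite{FLWD} takes 22 pages to state and justify. Mossakowski and Moratz
\cite{MM,MMjournal} then found an algorithm with eight rules, built from a
test for complete turns and a test for triangles. Their correctness proof is
the simplest earlier one known to us, and the closest to
ours.\footnote{Our comparisons refer to the preprint \cite{MM}. We have not
compared the text of the journal version \cite{MMjournal}.}
It analyzes turns in four parity cases, and adds a second statement saying
that one angle of a turn may be prescribed. For the rules that involve
different positions, it first extracts turns from a configuration and then,
in a separate argument, constructs a configuration from turns.

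We derive what is needed about turns from a single observation:
\begin{quotation}
\noindent The sum of two sectors is a union of sectors.
\end{quotation}
This shows that the turn test is exactly the result of eliminating an unknown
direction from two constraints. Once three distinct positions are fixed, each
orientation is such an unknown. Hence both implications of the theorem are
obtained together, without a construction of oriented points, and the four
parity cases and the supplementary statement reduce to one short argument. We
also give the proof for the triangle test, which \cite{MM} only outlines, and
cover the two rules treated there by analogy.

The algorithm, and with it the idea of one triangle with a turn at each
corner, is due to Mossakowski and Moratz. Our Propositions~\ref{turn}
and~\ref{triangle} correspond to their Propositions 2 and 3, and are proved
here from the definitions. Partitions of a group in which products of parts
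are unions of parts go back to Schur and Tamaschke. Haviv and Levy
\cite[Theorem 3.5]{HavivLevy} discuss the general connection with prescribing
one factor. For $m=1$, the arrows used below are the binary relations between
orientations of Isli and Cohn \cite{IsliCohn}. We use no result from these
works.

In Section~\ref{sec:opra} we recall the calculus and the algorithm, and give
the proof. Section~\ref{sec:app} contains an application, on which the proof
does not depend.

\section{The oriented point algebra}\label{sec:opra}

\subsection{O-point relations and weak composition}

Fix an integer $m\geq 1$ and put $\eta=\pi/(2m)$. Angles and directions are
elements of $\mathbb{R}/2\pi\mathbb{Z}$. Labels are elements of
$\mathbb{Z}_{4m}$; they have a well-defined parity. The \emph{sector} with
label $a$ is
\[
[a]=\begin{cases}
\{a\eta\} & \text{if $a$ is even},\\
{]}(a-1)\eta,(a+1)\eta{[} & \text{if $a$ is odd}.
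\end{cases}
\]
The sectors are non-empty and partition the circle, and $-[a]=[-a]$. For
directions $x$ and $y$ we write
\[
x\arr{a}y \quad\text{iff}\quad y-x\in[a].
\]
Thus an arrow can be reversed by negating its label.

An \emph{o-point} $A$ consists of a position $\p_A\in\mathbb{R}^2$ and a
direction $\phi_A$, its orientation. If $\p_A\neq\p_B$, the \emph{bearing}
$\theta_{AB}$ is the direction of the vector $\p_B-\p_A$. The base relations
of $\OPRA_m$ are the following (we omit the index $m$ throughout):
\[
\begin{array}{lll}
A\,\rel{i}{j}\,B & \text{iff} &
  \p_A\neq\p_B,\quad \phi_A\arr{i}\theta_{AB}
  \quad\text{and}\quad \phi_B\arr{j}\theta_{BA},\\[1ex]
A\,\same{i}\,B & \text{iff} &
  \p_A=\p_B \quad\text{and}\quad \phi_A\arr{i}\phi_B.
\end{array}
\]
A triple $(r_1,r_2,r_3)$ of base relations is \emph{consistent} if there are
o-points $A$, $B$, $C$ with $A\,r_1\,B$, $B\,r_2\,C$ and $A\,r_3\,C$. The
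\emph{weak composition} $r_1\diamond r_2$ is the set of all $r_3$ for which
the triple is consistent (cf.\ \cite{RenzLigozat}). These sets form the
composition table.

\subsection{Geometric rules and their correctness}

We start with the turn test:
\[
\turn(a,b,c)\quad\text{iff}\quad
a+b+c=0,\ \text{ or }\ a+b+c=\pm1\text{ with $a$ and $b$ odd}.
\]
In the second alternative the sum is odd, so all three labels are odd. Hence
$\turn$ is symmetric in its arguments.\footnote{Algorithm 1 of \cite{MM}
expresses the same test in integer arithmetic, as
$|((a+b+c+2m)\bmod 4m)-2m|\leq(a\bmod 2)(b\bmod 2)$. The term between the
bars is the representative of $a+b+c$ in $\{-2m,\dots,2m-1\}$.}

\begin{proposition}\label{turn}
Let $x\arr{a}y$. There is a direction $z$ with $y\arr{b}z\arr{c}x$ iff
$\turn(a,b,c)$.
\end{proposition}

\begin{proof}
Such a $z$ exists iff $x-y\in[b]+[c]$. Adding a one-point sector is a
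rotation, and two open arcs of radius $\eta$ add up to an open arc of radius
$2\eta$. Therefore
\[
[b]+[c]=\begin{cases}
[b+c-1]\cup[b+c]\cup[b+c+1] & \text{if $b$ and $c$ are odd},\\
[b+c] & \text{otherwise}.
\end{cases}
\]
As $x-y$ lies in $[-a]$, it lies in this set iff $-a$ is one of the labels on
the right. This is the definition of $\turn(b,c,a)$.
\end{proof}

Since $[a]$ is non-empty, it follows that $\turn(a,b,c)$ holds iff some cycle
$x\arr{a}y\arr{b}z\arr{c}x$ exists, that is, iff $0\in[a]+[b]+[c]$.

For the triangle test, let $\sign(a)$ be $0$ for $a\in\{0,2m\}$, $1$ for
$0<a<2m$, and $-1$ for $2m<a<4m$. This is the sign of the sine on all of
$[a]$. Define
\[
\begin{array}{ll}
\tri(u,v,w)\quad\text{iff} &
 \turn(u,v,w-2m)\ \wedge\ (u,v,w)\neq(2m,2m,2m)\\
 & \wedge\ \sign(u)=\sign(v)=\sign(w).
\end{array}
\]
The \emph{corner angles} of three distinct positions $\p_A,\p_B,\p_C$ are
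\[
\alpha=\theta_{AB}-\theta_{AC},\qquad
\beta=\theta_{BC}-\theta_{BA},\qquad
\gamma=\theta_{CA}-\theta_{CB}.
\]

\begin{proposition}\label{triangle}
There are three distinct positions with corner angles in
$[u]\times[v]\times[w]$ iff $\tri(u,v,w)$.
\end{proposition}

\begin{proof}
A triple $(\alpha,\beta,\gamma)$ occurs as corner angles iff
\begin{enumerate}
\item[(i)] $\alpha+\beta+\gamma=\pi$ modulo $2\pi$, and
\item[(ii)] the three sines have the same sign, and
  $(\alpha,\beta,\gamma)\neq(\pi,\pi,\pi)$.
\end{enumerate}
Indeed, the corner angles of a clockwise triangle are its interior angles, so
these triangles yield exactly the triples in ${]}0,\pi{[}^3$ with sum $\pi$.
This agrees with (i), since a sum of three such numbers lies between $0$ and
$3\pi$. Counterclockwise triangles yield the negatives of these triples.
Collinear positions yield $\pi$ at the middle point and $0$ at the other two,
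which gives exactly the solutions of (i) and (ii) in $\{0,\pi\}^3$.

On $[u]\times[v]\times[w]$, condition (ii) depends only on the labels, and
amounts to the last two conjuncts of $\tri(u,v,w)$. Condition (i) can be met
iff $0\in[u]+[v]+[w-2m]$, which by Proposition~\ref{turn} is the first
conjunct.
\end{proof}

\begin{algorithm}[ht]
\[
\begin{array}{llll}
1. & \opra(\same{i},\same{k},\same{s}) & \text{iff} & \turn(i,k,-s)\\[0.4ex]
2. & \opra(\same{i},\same{k},\rel{s}{t}) & \text{iff} & \false\\[0.4ex]
3. & \opra(\same{i},\rel{k}{l},\same{s}) & \text{iff} & \false\\[0.4ex]
4. & \opra(\same{i},\rel{k}{l},\rel{s}{t}) & \text{iff} &
     l=t\wedge\turn(i,k,-s)\\[0.4ex]
5. & \opra(\rel{i}{j},\same{k},\same{s}) & \text{iff} & \false\\[0.4ex]
6. & \opra(\rel{i}{j},\same{k},\rel{s}{t}) & \text{iff} &
     i=s\wedge\turn(t,k,-j)\\[0.4ex]
7. & \opra(\rel{i}{j},\rel{k}{l},\same{s}) & \text{iff} &
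     j=k\wedge\turn(i,-l,-s)\\[0.4ex]
8. & \opra(\rel{i}{j},\rel{k}{l},\rel{s}{t}) & \text{iff} &
     \exists u,v,w\in\mathbb{Z}_{4m}.\ \tri(u,v,w)\\
   & & & \wedge\ \turn(u,-i,s)\wedge\turn(v,-k,j)\\
   & & & \wedge\ \turn(w,-t,l)
\end{array}
\]
\caption{The rules of Mossakowski and Moratz \cite{MM}}\label{alg}
\end{algorithm}

\begin{theorem}[Mossakowski and Moratz]\label{main}
For every $m\geq1$, Algorithm~\ref{alg} computes weak composition in
$\OPRA_m$: a triple $(r_1,r_2,r_3)$ of base relations is consistent iff
$\opra(r_1,r_2,r_3)$.
\end{theorem}

\begin{proof}
\emph{Distinct positions (rule 8).}
Fix any three distinct positions, and let $u,v,w$ be the labels of their
corner angles. In each of the cycles
\[
\begin{array}{l}
\theta_{AC}\arr{u}\theta_{AB}\arr{-i}\phi_A\arr{s}\theta_{AC},\\[0.5ex]
\theta_{BA}\arr{v}\theta_{BC}\arr{-k}\phi_B\arr{j}\theta_{BA},\\[0.5ex]
\theta_{CB}\arr{w}\theta_{CA}\arr{-t}\phi_C\arr{l}\theta_{CB}
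\end{array}
\]
the first arrow holds by definition. The other six arrows are precisely the
constraints $A\,\rel{i}{j}\,B$, $B\,\rel{k}{l}\,C$ and $A\,\rel{s}{t}\,C$.
Each orientation occurs in one cycle only. So by Proposition~\ref{turn},
suitable orientations exist iff
\[
\turn(u,-i,s)\wedge\turn(v,-k,j)\wedge\turn(w,-t,l).
\]
By Proposition~\ref{triangle}, as the positions vary, $(u,v,w)$ ranges over
exactly the triples with $\tri(u,v,w)$. This is rule 8.

\emph{Coinciding positions (rules 1--7).}
Rules 2, 3 and 5 hold because equality of positions is transitive. For the
other rules, we list all constraints, identifying bearings that are equal:
\[
\begin{array}{c|l|l|l}
\text{rule} & \text{positions} & \text{cycle} & \text{two further arrows}\\
\hline
1 & \p_A=\p_B=\p_C &
  \phi_A\arr{i}\phi_B\arr{k}\phi_C\arr{-s}\phi_A & \text{none}
  \rule{0pt}{3.2ex}\\[0.5ex]
4 & \p_A=\p_B\neq\p_C &
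  \phi_A\arr{i}\phi_B\arr{k}\theta_{AC}\arr{-s}\phi_A &
  \phi_C\arr{l,\,t}\theta_{CA}\\[0.5ex]
6 & \p_B=\p_C\neq\p_A &
  \phi_B\arr{k}\phi_C\arr{t}\theta_{BA}\arr{-j}\phi_B &
  \phi_A\arr{i,\,s}\theta_{AB}\\[0.5ex]
7 & \p_A=\p_C\neq\p_B &
  \phi_A\arr{i}\theta_{AB}\arr{-l}\phi_C\arr{-s}\phi_A &
  \phi_B\arr{j,\,k}\theta_{BA}
\end{array}
\]
A cycle contains at most one bearing, so its three directions can be chosen
freely. By Proposition~\ref{turn}, it is solvable iff its labels satisfy
$\turn$, in any order. The orientation in the last column does not occur in
the cycle. Whatever the bearing, it can be chosen iff its two labels are
equal, because sectors are non-empty and disjoint. These are the conditions
in rules 1, 4, 6 and 7.
\end{proof}

\section{An application to the generation of tables}\label{sec:app}

Liu and Li \cite{LiuLi} generate composition tables by sampling triples from
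a finite set of objects. This gives the whole table only if the set is
\emph{3-complete}, meaning that every consistent triple of base relations has
a solution in it. They found such sets for $\OPRA_m$ with $m\leq4$ by
experiment. The proof above provides one for every $m$.

Let $\delta=\pi/(6m)$. Let $D_m$ consist of the o-points whose orientation is
a multiple of $\delta$, and whose position is either the origin or a point of
the unit circle with argument a multiple of $\delta$. In the notation of
\cite{LiuLi}, this is the domain $D_p(1,12m)$.

\begin{proposition}
For every $m\geq1$, the set $D_m$ is 3-complete for $\OPRA_m$.
\end{proposition}

\begin{proof}
Measure angles in units of $\delta$, so that $[a]$ is $\{3a\}$ or
${]}3a-3,3a+3{[}$, and a half turn is $6m$. If $\turn(a,b,c)$, then
Proposition~\ref{turn} can be refined in two ways.
\begin{enumerate}
\item[(a)] There are even integers in $[a]$, $[b]$, $[c]$ with sum $0$ modulo
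$12m$. If $a+b+c=e=\pm1$, take $3a-e$, $3b-e$, $3c-e$. Otherwise take $3a$,
$3b$, $3c$; if two of these are odd, raise one of the two by $1$ and lower
the other by $1$.
\item[(b)] If $x\arr{a}y$ for integers $x,y$ with even difference, then $z$
can be taken to be an integer. If $b$ or $c$ is even, take $y+3b$ or $x-3c$,
respectively. Otherwise $x-y=3b+3c+2r$ for an integer $r$ with $|r|<3$, and
$z=y+3b+r$ works.
\end{enumerate}

Consider a triple accepted by rule 8, with witnesses $u,v,w$. By (a) and the
proof of Proposition~\ref{triangle}, there are positions whose corner angles
are even integers in $[u]$, $[v]$, $[w]$. If the positions are collinear,
replace them by $(-1,0)$, $(0,0)$, $(1,0)$ in the same order. If not, move
and scale the triangle so that it is inscribed in the unit circle with a
vertex at $(1,0)$. By the inscribed angle theorem its vertices have even
arguments, and the chord between arguments $g$ and $h$ has direction
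$(g+h)/2\pm3m$. In both cases all bearings are integers, and (b) supplies
integer orientations for the three cycles.

For rules 1, 4, 6 and 7, use positions among $(0,0)$ and $(1,0)$. Take the
angles of the cycle from (a), starting at its bearing, or at $\phi_A=0$ for
rule 1. For the remaining orientation, if there is one, subtract three times
its label from the bearing in the last column of the table.
\end{proof}

\section{Summary and Conclusion}

We proved the composition rules of Mossakowski and Moratz for all
granularities, using the formula for the sum of two sectors and the angle sum
of a triangle. Every turn in the rules is a cycle of three arrows between
directions. For distinct positions, it expresses the elimination of one
orientation. The same cycles show that the whole composition table of
$\OPRA_m$ is realized on the vertices and the center of a regular $12m$-gon,
with $12m$ orientations at each point.

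\end{document}
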